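# Scoring Mixtures of Policies with Order-Optimal Small Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust test composition uses the results of $d$ tuning policies to replace a large pool of test cases with a weighted average of $m$ of them. We determine how accurate any test of this size can be when results lie in $[0,1]$, are observed exactly, and come from convex mixtures of the tuning policies. For $d\ge4m$ and $N/k\le d$, the worst-case $k$-of-$N$ error of the best test has order

$$\frac1m\sqrt{\min\{\ln d,m\}\,\min\{\ln(2N/k),m\}},$$

even if cases are chosen adaptively and scored arbitrarily. Fixed cases with a simple nonlinear score attain this rate, whereas weighted averages cannot beat order $1/\sqrt m$ once $d\ge128m$. The rate contains $\ln d$ where discrepancy theory would suggest $\ln(d/m)$. The reason is a geometric construction: $2n+2^s\operatorname{poly}(s,\log n)$ points of $[-1,1]^n$ whose convex hull contains $s/(s+1)$ times every sign vector with $s$ nonzero entries.

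## 1 Introduction

Before a reinforcement learning policy is deployed, it has to be compared with many others, and each test case in that comparison is expensive. Morrill et al. (2023) introduced RPOSST to reduce this cost. It evaluates some tuning policies on the whole pool, then chooses $m$ cases and weights that reproduce their scores under a $k$-of-$N$ robustness measure. Its accuracy is meant to transfer to candidates that are *covered*, that is, are convex mixtures of the tuning policies.

The guarantees for RPOSST compare its output with the best weighted test. This leaves open how accurate the best test is, and whether a weighted average is the right way to score it. We answer these questions up to constant factors, in the worst case over result matrices, for covered candidates with exactly observed results.

Weighted averages are far from optimal. When $d\ge128m$, their expected error can have order $1/\sqrt m$ however well they are optimized. Scoring $m$ random cases with an online predictor gives error $O(\sqrt{\ln d}/m)$ on every matrix. This upper bound combines two known ideas, control variates and exponentiated gradient descent.

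Our main contribution is the matching lower bound. For $4m\le d\le2^m$, no adaptive or randomized test improves on $\sqrt{\ln d}/m$ by more than a constant factor. For tests that are fixed in advance, we also obtain the exact order in $N/k$ when $N/k\le d$. Familiar polytope constructions give only $\ln(d/m)$ in place of $\ln d$, and $\ln(d/m)$ is indeed correct against a fully adversarial choice of policy. We recover the missing logarithm with a polytope whose number of vertices is additive, rather than multiplicative, in its dimension and $2^s$.

## 2 Problem Definition

Let $\mathcal T$ be a finite pool of test cases. We identify a policy with its *result vector* $f\in[0,1]^{\mathcal T}$, and running case $i$ reveals $f(i)$ exactly. The columns of the *result matrix* $A\in[0,1]^{\mathcal T\times d}$ are $d\ge2$ tuning policies, which need not be distinct. A policy is *covered* if it lies in their convex hull $K$. A *target distribution* $\sigma$ on $\mathcal T$ defines the full score $\sigma^\top f$.

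A *test of size $m$* is a deterministic procedure $\tau$ that runs at most $m$ cases, each chosen in light of earlier results, and returns a real number $\tau(f)$. Its loss is

$$\ell(\tau;f)=|\tau(f)-\sigma^\top f|.$$

A test is *nonadaptive* if its cases do not depend on $f$. It is *weighted* if $\tau(f)=b+w^\top f$, where $w$ has at most $m$ nonzero entries. RPOSST returns weighted tests in which $b=0$ and $w$ is a probability vector. A *randomized test* is a distribution over tests.

An *instance* consists of $\mathcal T$, $A$, $\sigma$, and a finitely supported *uncertainty distribution* $\Psi$ on $K$. Tests may depend on the whole instance.

For example, suppose a racing agent selects one of $d$ checkpoints at random before each race. Its expected results are the corresponding mixture of the checkpoints' results. The tester knows the checkpoints' results but not the mixture.

We write $D=\ln d$, $L=\ln(2N/k)$, and $x\wedge y=\min\{x,y\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants.

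## 3 Background

### 3.1 Robustness

For integers $1\le k\le N$, let $R_{k,N}(X)$ be the expected average of the $k$ largest among $N$ independent copies of $X$. This is the $k$-of-$N$ loss of Chen and Bowling (2012). It is monotone, subadditive, and at least $\mathbb EX$.

Morrill et al. use it in two models. The *sequential move* model fixes one test for all policies. The *simultaneous move* model draws a fresh test each time. With $f\sim\Psi$, the best guarantees possible in these models are

$$V_{\rm seq}=\sup\ \inf_\tau\ R_{k,N}\big(\ell(\tau;f)\big),\qquad V_{\rm sim}=\sup\ \inf_P\ R_{k,N}\big(\mathbb E_{\tau\sim P}\,\ell(\tau;f)\big).$$

The suprema range over instances with $d$ tuning policies, and the tests have size $m$.

Morrill et al. also allow a random target $\sigma'$. Our lower bounds are special cases of that setting. Our upper bounds then control the excess loss over the full-pool test with any chosen weights $\sigma$, because $|\tau(f)-\sigma'^\top f|\le\ell(\tau;f)+|(\sigma-\sigma')^\top f|$.

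### 3.2 Regret

Exponentiated gradient (Kivinen and Warmuth, 1997) maintains a mixture $\lambda_t$ of the tuning policies, starting from the uniform one. After seeing case $i_t$, it computes a residual and updates:

$$\xi_t=f(i_t)-(A\lambda_t)(i_t),\qquad \lambda_{t+1}(j)\propto\lambda_t(j)\exp(4\xi_tA_{i_t,j}).\tag{1}$$

If $f$ is covered, then $\sum_t\xi_t^2\le D/2$ for every sequence of cases (Proposition A.1).

## 4 Residual Scoring

RPOSST uses online learning to compose a test. We use it to score one. The full score of the current mixture is known from $A$, and the observed residual corrects it.

> **Algorithm 1: Residual scoring**
>
> 1. Draw $i_1,\dots,i_m$ independently from $\sigma$, and run them on the candidate.
> 2. Compute $\lambda_t$ and $\xi_t$ from (1) for $t=1,\dots,m$.
> 3. Return $\frac1m\sum_{t=1}^m(\sigma^\top A\lambda_t+\xi_t)$.

Once $\sigma^\top A$ is stored, scoring takes $O(md)$ operations.

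**Theorem 4.1.**

*(a) For every $f\in[0,1]^{\mathcal T}$, Algorithm 1 is unbiased, and its root mean square error is at most*

$$\frac{\sqrt{D/2}}m+\frac2{\sqrt m}\min_{g\in K}\|f-g\|_{L_2(\sigma)}.$$

*(b) Suppose the cases are drawn once and then fixed. For any instance and $p\in(0,1)$, with probability at least $1-p$ the resulting test has $k$-of-$N$ loss at most $(\sqrt{2DL_p}+2L_p)/m$, where $L_p=L+\ln(1/p)$. Some choice of cases achieves $(\sqrt{2DL}+2L)/m$.*

**The Appendix contains all proofs.**

### 4.1 Optimality in Both Information Models

**Simultaneous move.** When cases may be redrawn, the better of Algorithm 1 and a plain sample average is optimal up to a constant.

**Theorem 4.2.** *For $d\ge4m$ and all $k\le N$,*

$$V_{\rm sim}\asymp\frac{\sqrt{D\wedge m}}m.$$

*Moreover, as $d\to\infty$ with $4m\le d\le2^m$, there are instances where every randomized test has root mean square error at least $(1-o(1))\sqrt{(\log_2d)/27}\,/\,m$ on some covered policy.*

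In this limit, the guarantee of Theorem 4.1(a) for covered policies cannot be improved by more than a factor $\sqrt{13.5\ln2}<3.1$.

**Sequential move.** When one test must serve all policies, robustness has a price.

**Theorem 4.3.** *For $d\ge4m$ and $N/k\le d$,*

$$V_{\rm seq}\asymp\frac{\sqrt{(D\wedge m)(L\wedge m)}}m.$$

*Nonadaptive tests attain this rate.*

For comparison, a standard argument limits every test that either version of RPOSST could return.

**Proposition 4.4.** *For $d\ge128m$, there is an instance with $\Psi$ supported on tuning policies where every weighted test has mean loss at least $1/(12\sqrt m)$. The same lower bound therefore holds for weighted tests in both models, for all $k\le N$.*

### 4.2 Extreme Robustness

The advantage of nonlinear scoring disappears as $N/k$ becomes exponential in $m$.

**Theorem 4.5.** *For $d\ge128m$ and all $k\le N$,*

$$\frac{\sqrt{(\ln(d/m)\wedge m)(L\wedge m)}}m\ \lesssim\ V_{\rm seq}\ \lesssim\ \frac{\sqrt{(D\wedge m)(L\wedge m)\ln(em)}}m.$$

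*If $L\ge m$, the left side is the correct order, and an average of $m$ results attains it.*

The two sides differ by a factor $O(\ln(em))$. Together, Theorems 4.3 and 4.5 show that the governing logarithm changes from $\ln d$ at moderate robustness to $\ln(d/m)$ at extreme robustness.

## 5 Hard Instances

Consider a pool of $n\approx3m/2$ equally important cases. A candidate has result $1/2$ everywhere except on $s$ random cases, where it does much better or much worse according to fair coin flips. Any test misses about a third of these cases, so its error has order at least $\sqrt s/m$.

The difficulty is to cover all these candidates with few tuning policies. Listing them requires $\binom ns2^s$ policies. The known inclusions for random sign polytopes give $n2^{O(s)}$, which allows only $s\asymp\ln(d/n)$.

Let $X_{n,s}$ be the set of vectors in $\{-1,0,1\}^n$ with at most $s$ nonzero entries.

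**Theorem 5.1.** *For $n\ge2$ and $s\ge1$, there is a set of at most*

$$2n+2^{s+5}\big(6s^4\lceil\log_2n\rceil\big)^6$$

*points of $[-1,1]^n$ whose convex hull contains $\frac s{s+1}X_{n,s}$.*

In particular, $(2+o(1))n$ points suffice for $s=\lfloor\frac12\log_2n\rfloor$.

The construction hashes the cases into a few buckets and covers sparse sign patterns on the buckets. Averaging over hash functions represents $Gx$ instead of $x$, where $G$ is entrywise close to the identity. The error $(G-I)x$ can have a very large Euclidean norm. However, it is a sum of at most $s$ signed columns of one fixed matrix with tiny entries. Adding these $2n$ signed columns, magnified to the scale of the cube, removes the error exactly while using little mixture weight.

Mixtures are essential to this lower bound. For a weighted test, a mixture is never harder than the worst tuning policy. For general tests it can be.

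**Proposition 5.2.** *Let $d\ge4m$, and restrict $\Psi$ to the tuning policies themselves. For all $k\le N$, the simultaneous move value then has order $\sqrt{s^*}/m$, where*

$$s^*=m\wedge\frac D{\ln(e+m/D)}.$$

Thus, when $d\ge4m$ is polynomial in $m$, tuning policies can be scored with expected error $\Theta(1/m)$, while their mixtures require $\Theta(\sqrt{\ln m}/m)$.

## 6 Related Work

The objectives, the two information models, and the coverage condition come from Morrill et al. (2023). Similar compression problems have been studied empirically for language model benchmarks (Zhang et al., 2025; Ling et al., 2026). Zhang et al. also correct a sample mean with a learned predictor.

Composing a weighted test is an approximate Carathéodory problem. Maurey's sampling argument (Pisier, 1981) gives the basic upper bound, and Mirrokni et al. (2017) give lower bounds. Reis and Rothvoss (2022) use discrepancy theory to improve $\ln d$ to $\ln(2d/m)$. Theorems 4.2 and 4.3 show that the faster nonlinear rate admits no such improvement.

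Approximating an integrand and sampling its residual is a classical way to beat $1/\sqrt m$. Kim and Henderson (2007) adapt control variates online, and Portier and Segers (2019) let their number grow. The closest upper bounds we know are the Lasso bounds of Leluc et al. (2021), which depend on sparsity and a restricted eigenvalue condition. Theorem 4.1 needs neither. Adaptivity can give polynomial gains for randomized algorithms on particular convex sets (Heinrich, 2024; Krieg et al., 2024). In the worst cases of Theorems 4.2 and 4.3, it gains only a constant.

Lower bounds from unobserved random signs go back to Bakhvalov (1959), with high-confidence versions by Kunsch and Rudolf (2019). The closest geometric results are those of Giannopoulos and Hartzoulaki (2002) and Litvak et al. (2005). They show that the symmetric hull of $d$ random sign vectors, with $d/n$ sufficiently large, contains a constant multiple of $B_\infty^n\cap\sqrt{\ln(d/n)}B_2^n$. Theorem 5.1 goes beyond this radius in sparse directions. It borrows hashing from the Count-Min sketch (Cormode and Muthukrishnan, 2005) and polynomial hash functions from DeVore (2007). The additive vertex bound and the resulting matching rates are, to our knowledge, new.

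The upper bound in Proposition 5.2 uses the tradeoff between mistakes and abstentions of Sayedi et al. (2010).

## 7 Conclusion and Future Work

For covered candidates with exact results, replacing a weighted average by a nonlinear score improves the dependence on test size from $m^{-1/2}$ to $m^{-1}$. Theorems 4.2 and 4.3 show that, in their parameter ranges, only constant factors remain to be gained. These are worst-case statements, and the constants in Theorem 5.1 are too large to say much about tests of two or three cases.

We have not closed the logarithmic gap in Theorem 4.5 for $d<N/k<e^m/2$. The exact leading constant and the effect of rollout noise also remain open.

# Appendix

## A Theory Background

We use Hoeffding's lemma, $\ln\mathbb Ee^{\theta(Y-\mathbb EY)}\le\theta^2/8$ for $Y\in[0,1]$, along with the usual Hoeffding and Chernoff tail bounds. The next two propositions are known, and we prove them to fix constants.

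**Proposition A.1** (after Kivinen and Warmuth, 1997). *Fix a mixture $u$ and any sequence of cases, and let $\zeta_t=f(i_t)-(Au)(i_t)$. The residuals in (1) satisfy*

$$\|\xi\|_2\le\sqrt{D/2}+2\|\zeta\|_2.$$

*This remains true if each $\lambda_t$ is replaced before use by its relative entropy projection onto a closed convex set containing $u$.*

*Proof.* By Hoeffding's lemma,

$$\begin{aligned}\mathrm{KL}(u\|\lambda_t)-\mathrm{KL}(u\|\lambda_{t+1})&=4\xi_t(Au)(i_t)-\ln\sum_j\lambda_t(j)e^{4\xi_tA_{i_t,j}}\\&\ge4\xi_t(\xi_t-\zeta_t)-2\xi_t^2.\end{aligned}$$

Projection cannot increase $\mathrm{KL}(u\|\cdot)$ (Csiszár, 1975), and the initial divergence is at most $D$. Summing gives $2\|\xi\|_2^2\le D+4\|\xi\|_2\|\zeta\|_2$. Solving this quadratic proves the claim. ∎

**Proposition A.2** (a sign version of Kashin, 1977). *For every $b\ge1$ there are $M=32b$ vectors $u_j\in\{\pm1\}^b$ such that*

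$$\frac1M\sum_j|u_j^\top v|\ge\frac{\|v\|_2}{\sqrt8}\qquad\text{for all }v\in\mathbb R^b.$$

*Proof.* Draw the $u_j$ independently and uniformly. For unit $v$, we have $\mathbb E|u_j^\top v|\ge1/\sqrt2$ (Szarek, 1976). Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_{\|v\|_2=1}\frac1M\sum_j\big(\mathbb E|u_j^\top v|-|u_j^\top v|\big)\le2\,\mathbb E\Big\|\frac1M\sum_ju_j\Big\|_2\le2\sqrt{b/M}=\frac1{\sqrt8}.$$

Some draw attains this bound, and $1/\sqrt2-1/\sqrt8=1/\sqrt8$. ∎

**Lemma A.3.** *For a bounded $X\ge0$ and $\theta,t>0$,*

$$t\Big(1-e^{-\frac N{2k}\mathbb P(X\ge t)}\Big)\le R_{k,N}(X)\le\frac1\theta\ln\Big(\frac Nk\,\mathbb Ee^{\theta X}\Big).$$

*Proof.* Let $Y$ be the average of the $k$ largest copies. Convexity gives $e^{\theta Y}\le\frac1k\sum_{j\le N}e^{\theta X_j}$, and Jensen's inequality gives the upper bound.

For the lower bound, form $k$ disjoint groups of $\lfloor N/k\rfloor\ge N/(2k)$ copies. Then $Y$ is at least the average of the group maxima. Each maximum is at least $t$ with probability at least $1-e^{-N\mathbb P(X\ge t)/(2k)}$. ∎

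## B Residual Scoring Theory

**Lemma B.1.** *Let $i_1,\dots,i_m$ be independent draws from $\sigma$. For each covered $f$, let $y_t$ be a function of $f,i_1,\dots,i_t$ with $|y_t|\le B$ and $\sum_ty_t^2\le D/2$. Put*

$$Z=\sum_t\big(y_t-\mathbb E[y_t\mid f,i_1,\dots,i_{t-1}]\big).$$

*With probability at least $1-p$ over the cases, $R_{k,N}(|Z|)\le\sqrt{2DL_p}+2BL_p$ for $f\sim\Psi$. Some choice of cases satisfies this with $L$ in place of $L_p$.*

*Proof.* We use $e^{x-x^2}\le1+x$ for $x\ge-1/2$ (Cesa-Bianchi et al., 2007). Fix $f$ and $|\theta|\le1/(2B)$, and let $\mu_t$ be the conditional mean of $y_t$. The conditional mean of $e^{\theta y_t-\theta^2y_t^2}$ is at most $1+\theta\mu_t\le e^{\theta\mu_t}$. Iterating gives $\mathbb E\exp(\theta Z-\theta^2\sum_ty_t^2)\le1$. Hence

$$\mathbb Ee^{\theta|Z|}\le2e^{\theta^2D/2}\qquad\text{for }0<\theta\le1/(2B).$$

Average this over $f\sim\Psi$. By Markov's inequality, with probability at least $1-p$ the cases satisfy $\mathbb E_fe^{\theta|Z|}\le(2/p)e^{\theta^2D/2}$. Some choice satisfies this with $p=1$. Lemma A.3 then gives $R_{k,N}(|Z|)\le L_p/\theta+\theta D/2$. Take $1/\theta=2B+\sqrt{D/(2L_p)}$. ∎

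**Proof of Theorem 4.1.** The conditional mean of $\xi_t$ given the earlier cases is $\mu_t=\sigma^\top(f-A\lambda_t)$. The signed error is therefore $\frac1m\sum_t(\xi_t-\mu_t)$, an average of martingale differences. Its mean is zero, and its second moment is at most $\mathbb E\|\xi\|_2^2/m^2$.

For any mixture $u$, we have $\mathbb E\|\zeta\|_2^2=m\|f-Au\|_{L_2(\sigma)}^2$. Proposition A.1 and Minkowski's inequality give (a). Part (b) is Lemma B.1 with $y_t=\xi_t$ and $B=1$. ∎

**Lemma B.2.** *On every instance, some fixed average of $m$ results has $k$-of-$N$ loss at most $\sqrt{(L\wedge\ln(2d))/(2m)}$.*

*Proof.* The error $Y$ of a random sample average satisfies $\mathbb Ee^{\theta|Y|}\le2e^{\theta^2/(8m)}$. Averaging over $\Psi$ and applying Lemma A.3 with $\theta=\sqrt{8mL}$ gives the bound with $L$.

Alternatively, sum the exponential bound over the $d$ tuning policies and take $\theta=\sqrt{8m\ln(2d)}$. This gives cases with error at most $\sqrt{\ln(2d)/(2m)}$ on every tuning policy. By convexity, the same bound holds on $K$. ∎

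## C Hard Instance Theory

### C.1 The Polytope

**Lemma C.1.** *For $q\ge2$ and $s\ge1$, there are $2^{s+4}q^5$ vectors in $\{\pm1\}^q$, not necessarily distinct, whose convex hull is within $\ell_1$ distance $1/q$ of every $z\in X_{q,s}$.*

*Proof.* Draw the vectors independently and uniformly, and fix $z$. The number that agree with $z$ on its support is binomial with mean at least $16q^5$. It is below $8q^5$ with probability at most $e^{-2q^5}\le e^{-4q}$.

Otherwise, average the agreeing vectors. This average equals $z$ on its support. Conditionally on which vectors agree, each other coordinate is an average of at least $8q^5$ independent signs. It exceeds $q^{-2}$ in absolute value with probability at most $2e^{-4q}$.

There are at most $3^q$ choices of $z$, so the total failure probability is at most $3^q(2q+1)e^{-4q}\le(9/e^4)^q<1$. ∎

**Proof of Theorem 5.1.** Let $r=\lceil\log_2n\rceil$, and choose a prime $q\in[3s^4r,6s^4r]$. Assign distinct polynomials $p_1,\dots,p_n$ over $\mathbb F_q$, of degree less than $r$, to the coordinates. This is possible because $q^r\ge n$. Any two of them agree at fewer than $r$ points.

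For $\alpha\in\mathbb F_q$, let $H_\alpha$ be the $n\times q$ matrix with entries $(H_\alpha)_{i,y}=\mathbf 1\{p_i(\alpha)=y\}$. Set

$$G=\frac1q\sum_\alpha H_\alpha H_\alpha^\top.$$

The diagonal entries of $G$ equal $1$, and its other entries lie in $[0,r/q]$. Let $P$ be the convex hull of three families:

1. $H_\alpha u$, for every $\alpha$ and every vector $u$ from Lemma C.1;
2. the columns of each $H_\alpha$ and their negatives;
3. the columns of $(q/r)(G-I)$ and their negatives.

All these points lie in $[-1,1]^n$. There are at most $2^{s+4}q^6+2q^2+2n$ of them, which is within the stated bound.

Since $P$ is compact, convex, and contains $0$, its gauge $\gamma(x)=\inf\{t>0:x\in tP\}$ is sublinear, and $\gamma(x)\le1$ implies $x\in P$. The second family gives $\gamma(H_\alpha z)\le\|z\|_1$ for all $z$. Combining it with the first gives $\gamma(H_\alpha z)\le1+1/q$ for $z\in X_{q,s}$.

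Now let $x\in X_{n,s}$, and write

$$x=\frac1q\sum_\alpha H_\alpha(H_\alpha^\top x)-(G-I)x.$$

The map $i\mapsto p_i(\alpha)$ is injective on the support of $x$ for all but at most $s^2r/2$ values of $\alpha$. When it is injective, $H_\alpha^\top x\in X_{q,s}$. For every $\alpha$, we have $\|H_\alpha^\top x\|_1\le s$. The third family gives $\gamma(-(G-I)x)\le sr/q$. Therefore

$$\gamma(x)\le1+\frac1q+\frac{s^3r}{2q}+\frac{sr}q\le1+\frac{3s^3r}q\le1+\frac1s.$$

Thus $\frac s{s+1}x\in P$. ∎

### C.2 Unobserved Signs

**Lemma C.2.** *Let $n\ge3m/2$, $1\le s\le n$, and $0<a\le1$. Let $\sigma$ be uniform on $n$ cases. Let $f=(\mathbf1+ax)/2$, where $x$ is uniform among the vectors in $\{-1,0,1\}^n$ with exactly $s$ nonzero entries. Every test of size $m$ satisfies*

$$\mathbb E\ell^2\ge\frac{a^2s(n-m)}{4n^3},\qquad R_{k,N}(\ell)\gtrsim\frac an\sqrt{s(L\wedge s)}.$$

*Proof.* We may assume the test runs exactly $m$ distinct cases. At each step, conditionally on the results so far, the unread coordinates are uniform among the sign vectors with the remaining number of nonzero entries. The fraction of unread coordinates that are nonzero is therefore a martingale.

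The final number $U$ of unread nonzero entries thus has mean $s(n-m)/n\ge s/3$. Since $U\le s$, it follows that $\mathbb P(U\ge s/6)\ge1/5$.

Given all observed results, the loss is $\frac a{2n}|S_U-z|$, where $z$ is a constant and $S_U$ is a sum of $U$ independent signs. This proves the first inequality.

A sum of $b$ signs has fourth moment at most $3b^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt b/2$ with probability at least $3/32>1/11$. For an integer $1\le J\le U$, split $S_U$ into $J$ blocks, each of size at least $U/(2J)$. Independence and symmetry give

$$\mathbb P\big(|S_U-z|\ge\sqrt{UJ/8}\big)\ge\mathbb P\big(S_U\ge\sqrt{UJ/8}\big)\ge11^{-J}.$$

On the event $U\ge s/6$, take $J=U\wedge\lceil L/\ln11\rceil$. Then $11^{-J}\ge k/(22N)$ and $UJ\gtrsim s(L\wedge s)$. Hence $\ell\gtrsim\frac an\sqrt{s(L\wedge s)}$ with probability at least $k/(110N)$. Apply Lemma A.3. ∎

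### C.3 Matching Rates

**Proof of Theorems 4.2 and 4.3.**

*The instance.* Let $n=\lceil3m/2\rceil$, so that $2\le n\le2m$ and $2n\le3d/4+1$. Let $s_d$ be the largest positive integer $s$ satisfying

$$2^{s+5}\big(6s^4\lceil\log_2d\rceil\big)^6\le d/4-1.$$

It exists for all $d$ above an absolute constant, and $s_d=\log_2d-O(\log\log d)$.

If it exists, put $s=s_d\wedge n$ and take the points of Theorem 5.1. Otherwise, put $s=1$ and take the $2n$ signed unit vectors. In both cases we have at most $d$ points, their hull contains $aX_{n,s}$ with $a=s/(s+1)\ge1/2$, and $s\gtrsim D\wedge m$.

Map each point $v$ to the tuning policy $(\mathbf1+v)/2$, repeating columns if necessary. The distribution in Lemma C.2 is now supported on covered policies.

*Sequential lower bound.* If $N/k\le d$, then $L\le2D$, so $L\wedge s\gtrsim L\wedge m$. Lemma C.2 gives the lower bound in Theorem 4.3.

*Simultaneous lower bound.* Lemma C.2 with $k=N$ shows that every test has mean loss $\gtrsim\sqrt s/m$. Averaging over a randomized test preserves this bound, and $R_{k,N}$ is at least the mean.

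If $d\to\infty$ with $d\le2^m$, then $s=s_d$, $a\to1$, and $n/m\to3/2$. The first inequality of Lemma C.2 becomes $\mathbb E\ell^2\ge(1-o(1))\log_2d/(27m^2)$. Averaging over tests and selecting the worst policy proves the second claim of Theorem 4.2.

*Upper bounds.* Theorem 4.1(a) and the sample average, whose root mean square error is at most $1/(2\sqrt m)$, give the upper bound in Theorem 4.2.

For Theorem 4.3, if $D\le m$, use Theorem 4.1(b) and $L\le2D\le2m$. If $D>m$, use Lemma B.2 when $L\le m$, and the constant score $1/2$ otherwise. ∎

**Proof of Proposition 4.4.** Take $2m$ cases, uniform $\sigma$, and the $64m$ vectors $u_j$ of Proposition A.2. Let $\Psi$ be uniform on the $128m$ policies $(\mathbf1\pm u_j)/2$.

For a weighted test, put $v=w-\sigma$. At least $m$ entries of $v$ equal $-1/(2m)$, so $\|v\|_2\ge1/(2\sqrt m)$. Whatever the offset, the average loss on the $j$th pair is at least $|u_j^\top v|/2$. The mean loss is therefore at least $1/(4\sqrt{8m})>1/(12\sqrt m)$. ∎

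## D Extreme Robustness Theory

The next lemma uses Maurey's sampling argument.

**Lemma D.1.** *Let $m\ge2$, $d\ge3$, $m'=\lfloor m/2\rfloor$, and $\kappa=162D\ln(8m)$. There is a set $Q$ of at most $m'$ cases such that every $h\in K-K$ vanishing on $Q$ satisfies*

$$\sigma\{|h|>t\}\le\frac\kappa{t^2m}\qquad\text{for all }t\in(0,1].$$

*Proof.* For each integer $b\ge1$, let $t_b=\sqrt{2\ln(8m)/b}$. Consider the sets $\{|\tilde h|>t_b\}$, where $\tilde h$ is an average of $b$ differences of columns of $A$. There are at most $d^{2b}$ such sets.

A sample of $m'$ cases from $\sigma$ misses a given set of mass at least $3bD/m'$ with probability at most $d^{-3b}$. Since $\sum_bd^{-b}<1$, some sample $Q$ meets every one of these sets with that much mass, simultaneously for all $b$.

Given $h$ and $t$, take $b=\lceil8\ln(8m)/t^2\rceil$, so that $t_b\le t/2$. Write $h$ as a mixture of column differences, and let $\tilde h$ average $b$ independent draws from this mixture. On each case, $|\tilde h-h|>t_b$ has probability at most $1/(4m)$.

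Consequently, $\{|\tilde h|>t_b\}$ avoids $Q$ with probability at least $3/4$. By Markov's inequality, it contains at least half the mass of $\{|h|>t\}$ with probability at least $1/2$. Both events occur for some draw. Hence $\sigma\{|h|>t\}\le6bD/m'$. Finally, $b\le9\ln(8m)/t^2$ and $m'\ge m/3$. ∎

**Proof of Theorem 4.5.**

*Upper bound.* If $m=1$, or if $D$ or $L$ exceeds $m$, use Lemma B.2 or the constant score $1/2$.

Otherwise, first run the cases in $Q$. Then run (1) on $m'$ independent draws from $\sigma$, projecting each $\lambda_t$ onto the mixtures that agree with $f$ on $Q$. Let $y_t$ be $\xi_t$ clipped to $[-B,B]$, and return

$$\frac1{m'}\sum_t(\sigma^\top A\lambda_t+y_t).$$

Proposition A.1 gives $\sum_ty_t^2\le D/2$. Each $f-A\lambda_t$ lies in $K-K$ and vanishes on $Q$. By Lemma D.1, clipping changes its mean by at most $\int_B^\infty\kappa/(z^2m)\,dz=\kappa/(Bm)$.

Lemma B.1 now gives a fixed choice of cases with $k$-of-$N$ loss at most

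$$\frac{\sqrt{2DL}+2BL}{m'}+\frac\kappa{Bm}.$$

Choosing $B=\sqrt{\kappa/L}$ proves the bound.

*Lower bound.* Put $g=m\wedge\lfloor\log_2(d/(64m))\rfloor$, $b=\lceil2m/g\rceil$, and $n=gb$. Then $g\gtrsim\ln(d/m)\wedge m$ and $2m\le n\le3m$.

Take the $M=32b$ vectors of Proposition A.2. The convex set $\mathcal Z=\{\frac1M\sum_jt_ju_j:|t_j|\le1\}$ has support function at least $\|v\|_2/\sqrt8\ge\|v\|_1/\sqrt{8b}$. It therefore contains $[-a,a]^b$, where $a=1/\sqrt{8b}$.

Consider the points $z\otimes u_j$ with $z\in\{\pm1\}^g$. There are at most $64m2^g\le d$ of them. Their hull contains $\frac1M\sum_jz_j\otimes u_j$ for all $z_j\in[-1,1]^g$, so it contains $\mathcal Z^g\supseteq[-a,a]^n$. Turn these points into tuning policies as before. Lemma C.2 with $s=n$ gives loss $\gtrsim\sqrt{g(L\wedge m)}/m$.

*The case $L\ge m$.* Reis and Rothvoss (2022, Corollary 5 with $p=\infty$) show the following for $m\le d$. Every point in the convex hull of a subset of $[-1,1]^d$ is within $\ell_\infty$ distance $O(\sqrt{\ln(2d/m)/m})$ of an average of $m$ members of that subset, with repetition allowed.

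Apply this to the rows of $A$ and the point $A^\top\sigma$. The error bound extends from the tuning policies to $K$ by convexity. The loss of an average is also at most $1$, so this matches the lower bound. ∎

## E Tuning Policy Theory

**Proof of Proposition 5.2.**

*Upper bound.* If $m\le16D$, then $s^*\asymp m$ and the sample average suffices. Otherwise, let $\beta=4D/m<1/4$. Maintain the set $W$ of tuning policies consistent with every result seen, and repeat these steps $\lceil m/2\rceil$ times:

1. While there is a case whose most common result in $W$ is shared by at most $(1-\beta)|W|$ policies, run that case.
2. Let $g_t$ predict the most common result in $W$ on every case. Draw and run $i_t\sim\sigma$, and record $\sigma^\top g_t+f(i_t)-g_t(i_t)$.

Return the average of the recorded values.

The set $W$ always contains the candidate. Each run in step 1 multiplies $|W|$ by at most $1-\beta$, so there are at most $D/\beta=m/4$ such runs. The test therefore has size at most $m$.

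Each nonzero residual in step 2 multiplies $|W|$ by less than $\beta$, so there are at most $D/\ln(1/\beta)\lesssim s^*$ of them. Residuals have magnitude at most $1$. The martingale argument of Theorem 4.1 gives root mean square error $\lesssim\sqrt{s^*}/m$.

*Lower bound.* Take $n=\lceil3m/2\rceil$, $s=\max\{1,\lfloor s^*/10\rfloor\}$, and $a=1$. Make every policy in Lemma C.2 a tuning policy. If $s=1$, there are $2n\le d$ of them.

Otherwise, use $m/s^*\le(e+m/D)^2$ and the monotonicity of $t\ln(4em/t)$ on $(0,m]$. The logarithm of the number of policies is at most

$$s\ln\frac{4em}s\le\frac{s^*}{10}\big(\ln(40e)+2\big)\ln(e+m/D)\le D.$$

Since $s\asymp s^*$, Lemma C.2 with $k=N$ gives mean loss $\gtrsim\sqrt{s^*}/m$ for every test. Averaging extends this to randomized tests, and $R_{k,N}$ is at least the mean. ∎
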